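# The Price of a Fixed Order in Stochastic Non-preemptive Co-flow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-flow schedule is easiest to run when every port serves its flows in an order fixed in advance. With random flow sizes, such an order passes delays from port to port. This paper determines the resulting loss against an optimal adaptive policy. There are $m$ servers, and the flow sizes are independent with squared coefficient of variation at most $\Delta\ge1$. For the expected completion time of one co-flow, we find the worst-case ratio up to a constant factor for all $m$ and $\Delta$. It is $\Theta((m\Delta/\log m)^{1/3})$ for $\Delta\le m^{1/2-\epsilon}$ with fixed $\epsilon>0$, and $\Theta(\sqrt{m/\log m})$ when the variance is unrestricted. A randomized order that uses only the mean sizes attains these bounds. For the weighted completion time of many co-flows, with or without release times, we show that the ratio is $\min\{\sqrt{m\Delta},m\}$ up to a factor $O(\sqrt{\log m})$.

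## I. Introduction

Data-parallel jobs alternate between computation and communication. A communication stage consists of many flows and ends with the last of them. Such a set of flows is called a co-flow [1]. The sizes of the flows are often uncertain, and a transfer often cannot be interrupted once it has begun.

Mao, Aggarwal, and Chiang [2] introduced a model with both features. Their algorithm computes a list of matchings before any size is observed, and they state a ratio of $(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(3+\Delta)/2$ for zero release times. The list fixes the order of service at every port, so no central decision is needed at run time. However, a port must then wait for its next partner even if it has other work available.

We ask how much of the dependence on $m$ is forced by fixing the order. The question already arises for one co-flow, where a greedy adaptive policy is within a factor $2$ of optimal. The best earlier bound we know for a fixed order is $O(\sqrt m)$, which follows from work on permutation flow shops [3]. Running matchings one after another can lose $\Omega(\sqrt m)$ even for $\Delta=1$ (Remark 1). Nevertheless, the correct exponent for constant $\Delta$ turns out to be $1/3$.

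The proposed algorithm groups the flows by mean size and orders each group by a random numbering of the ports. The lower bound must handle every possible order. For this we show that any order which contains delays would cover much of the flow graph by small dense subgraphs, and that a random graph has no such cover.

Our contributions are the following.

1. For one co-flow with independent sizes and any $\Delta\in[1,\infty]$, we determine the worst-case price of a fixed order up to an absolute constant (Theorems 1 and 2). The lower bound uses identically distributed two-point sizes and no complexity assumption.
2. For many weighted co-flows with independent sizes and general release times, we compute a fixed order with ratio $O(\min\{\sqrt{m\Delta\log m},m\})$. No fixed order can guarantee better than $\Omega(\min\{\sqrt{m\Delta/\log m},m\})$ (Theorem 3). For constant $\Delta\ge1$, the exponent $3/2$ in [2] can therefore be lowered to $1/2$, and no further, by policies of this type.

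Section II reviews related work, and Section III gives the model. Section IV describes the algorithm, which Section V analyzes. Section VI proves the matching lower bound. Section VII treats many co-flows and release times, and Section VIII concludes.

## II. Related Work

### A. Co-flow and shop scheduling

Deterministic non-preemptive co-flow scheduling has a constant-factor approximation [4]. There, fixing the order costs nothing. Scheduling one co-flow is the open shop makespan problem, for which greedy schedules are $2$-approximate (see [5]). Adaptive and static policies for two-machine stochastic open shops are studied in [6], [7].

The closest work to our upper bound is that of Nagarajan and Sviridenko [3]. They show that a random job order in an $m\times m$ permutation flow shop has expected makespan $O(\sqrt m)$ times the largest job length or machine load. This order ignores the sizes, so it also applies here. We borrow their use of random permutations and increasing subsequences. Our improvement comes from grouping by mean and from using independence and the variance bound.

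### B. Restricted adaptivity

On identical parallel machines, fixed assignments can lose $\Omega(\log m/\log\log m)$ for makespan (see [8]) and $\Omega(\Delta)$ for weighted completion time [9]. In a switch there is no assignment to choose, and the whole loss comes from sequencing.

### C. Edge-ordered random graphs

Reachability along increasing paths has been studied for randomly ordered random graphs [10]. The length of such paths has been studied for worst-case orders [11]. We need a reachability bound for worst-case orders that still holds after each vertex is cut into segments. Its proof uses the random minimum-rank labels of Cohen [12].

## III. Problem Formulation

Each of $m\ge3$ servers has a source port and a sink port. A flow $f$ joins a source port to a sink port, and a co-flow has at most one flow for each such pair. The sizes $S_f\ge0$ are independent, with means $0<\mu_f<\infty$ and $\operatorname{Var}S_f\le\Delta\mu_f^2$. Here $\Delta\in[1,\infty]$, and $\Delta=\infty$ means that the variance is unrestricted.

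A flow occupies both of its ports for $S_f$ consecutive units of time, and a port serves one flow at a time. A co-flow completes when its last flow does. An *adaptive policy* knows the distributions and may use everything observed so far. Until Section VII there is one co-flow, released at time zero. We write $\mathrm{OPT}$ for the infimum of its expected completion time over adaptive policies.

**Definition 1.** A *fixed order* is a linear order of the flows, chosen before any size is observed. A flow starts as soon as all earlier flows that share a port with it have finished. A *chain* is an increasing sequence of flows in which consecutive flows share a port.

Every deadlock-free choice of a service order at each port arises in this way. The completion time of $f$ is the largest total size of a chain ending in $f$. For example, under the order $(1,1),(1,2),(2,2)$, the third flow is delayed by the first although they share no port. Additional waiting can only increase completion times.

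Let $\ell_v$ be the total size at port $v$, let $\ell=\max_v\ell_v$, and let $\Lambda=\mathbb E\ell$. The greedy policy starts a flow whenever both of its ports are free, so it completes a flow between $u$ and $v$ by time $\ell_u+\ell_v$. Hence
$$\Lambda\le \mathrm{OPT}\le2\Lambda. \tag{1}$$

Throughout, we use
$$M=\ln m,\qquad \Delta_0=\sqrt{mM},\qquad d_0=M\Delta_0,$$
$$\bar\Delta=\min\{\Delta,\Delta_0\},\qquad \delta=\bar\Delta/\Delta_0,\qquad U=1+\ln(1/\delta).$$
The price of a fixed order will be shown to have order
$$\Gamma=\Big(\frac{m\bar\Delta U}{M^2}\Big)^{1/3}=\sqrt{\frac mM}\,(\delta U)^{1/3}. \tag{2}$$
If $\Delta\le m^{1/2-\epsilon}$ for a fixed $\epsilon>0$, then $U=\Theta(M)$ and $\Gamma=\Theta((m\Delta/M)^{1/3})$. If $\Delta\ge\Delta_0$, then $\Gamma=\sqrt{m/M}$. Since $\delta U$ increases with $\delta$, we always have $\Gamma\ge(m/2M)^{1/3}$.

All implied constants below are absolute. We may assume that $m$ is large in Theorem 1 and in the lower bounds, because every fixed order finishes one co-flow by time $m\ell$ and every ratio is at least $1$.

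## IV. Proposed Algorithm

**Algorithm 1: Shuffled Classes**

*Input:* the means $\mu_f$. *Output:* a fixed order.

1. Let $L=\max_v\mathbb E\ell_v$ and $J=\lceil\log_2d_0\rceil$.
2. For $j=1,\dots,J$, put in class $j$ the flows with $L2^{-j}<\mu_f\le L2^{1-j}$. Put all other flows in class $J+1$.
3. Number the source ports and the sink ports by two independent uniformly random permutations.
4. Sort the flows by class, then by source number, then by sink number.

Two effects limit the delay within a class. A class of large flows has few flows per port, so its chains are short. A class of small flows has little total variance. Ignoring logarithms, a class with $d$ flows per port costs $\min\{d,\sqrt{m\Delta/d}\}\cdot\Lambda$. This is largest at $d=(m\Delta)^{1/3}$.

## V. Approximation Guarantee for Shuffled Classes

**Theorem 1.** *For one co-flow with independent sizes and $\Delta\in[1,\infty]$, Algorithm 1 has expected completion time $O(\Gamma)\Lambda\le O(\Gamma)\,\mathrm{OPT}$.*

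The proof uses two lemmas. The first concerns only the random numbering, and the second only the random sizes. We scale time so that $\Lambda=1$. Then $L\le1$.

### A. Chains under a random numbering

**Lemma 1.** *Let $B$ be a fixed set of $n$ flows from one class, with at most $r$ at each port. Let $K(B)$ be the largest number of flows of $B$ on a chain within the class.*

*(a) $\mathbb EK(B)=O(r+\sqrt n)$.*

*(b) If the class has at most $d$ flows at each port and $\lambda\ge2$, then $\mathbb EK(B)\le(M+5(d+\lambda r))/\ln\lambda$.*

*Proof.* Assume $n\ge1$. Call a nonempty sequence of distinct flows a *staircase* if its source numbers and its sink numbers are both nondecreasing. Every nonempty subsequence of a chain within a class is a staircase.

Consider a given sequence with $a$ steps that keep the source, $b$ steps that keep the sink, and $c$ steps that change both. A staircase never returns to a port it has left. So the sequence is a staircase with probability at most
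$$\frac1{(a+c)!\,(b+c)!}\le\frac1{a!\,b!\,c!^2}.$$

For (a), there are at most $n3^{a+b+c}r^{a+b}n^c$ such sequences in $B$. Summing over $a,b,c$ gives
$$\mathbb E\big[2^{K(B)}-1\big]\le n\exp\big(6r+2\sqrt{3n}\big).$$
Jensen's inequality proves (a).

For (b), give weight $\lambda$ to the flows of $B$ and weight $1$ to the rest of the class. Each port carries weight at most $D=d+\lambda r$. Weight a sequence by the product of the weights of its flows. Chains have $c=0$, so
$$\mathbb E\lambda^{K(B)}\le mD\sum_{a,b\ge0}\frac{(2D)^{a+b}}{a!\,b!}\le me^{5D}.$$
Jensen's inequality proves (b). ∎

### B. The number of large flows

Let $\varphi(s)=\sqrt{m/s}\;e^{-sM/8}$.

**Lemma 2.** *(a) $\sum_f\int_2^\infty\Pr(S_f>s)\,ds\le2$.*

*(b) Take a set of flows with means at most $2/d$, where $0<d\le2d_0$. Let $\bar n(s)$ be the expected number of them with size above $s$. For $0<s\le2$,*
$$\bar n(s)\le \frac ms,\qquad \sqrt{\bar n(s)}\le4\varphi(s)+\frac{4\sqrt{m/d}}{s},\qquad \sqrt{\bar n(s)}=O\Big(\frac{\sqrt{m\bar\Delta/d}}s\Big).$$

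*Proof.* If the union of independent events has probability $P\le1/2$, their probabilities sum to at most $-\ln(1-P)\le2P$. Also $\Pr(\ell>2)\le1/2$. Thus $\sum_f\Pr(S_f>s)\le2\Pr(\ell>s)$ for $s\ge2$, which proves (a). The loads of the source ports are independent, so we also get
$$\sum_{\text{sources }i}\Pr(\ell_i>2)\le1. \tag{3}$$

The first bound in (b) is Markov's inequality.

For the second, let $z=\lfloor2/s\rfloor+1\le4/s$. Let $\lambda_i\le1/s$ be the contribution of source $i$ to $\bar n(s)$. Each flow contributes at most $\varepsilon=2/(ds)$. The sources with $\lambda_i\le2z\varepsilon$ contribute at most $16m/(ds^2)$ in total.

At any other source, greedily form $z$ disjoint sets of flows, each contributing between $\lambda_i/(2z)$ and $\lambda_i/z$. Each set contains a flow larger than $s$ with probability at least $1-e^{-\lambda_i/(2z)}\ge\lambda_i/(4z)$. Since $zs>2$, it follows that $\Pr(\ell_i>2)\ge(\lambda_i/(4z))^z$. By (3) and Hölder's inequality, these sources contribute at most
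$$4z\,m^{1-1/z}\le16\varphi(s)^2.$$
This proves the second bound.

For the third, suppose first that $\Delta\le\Delta_0$. Then $\mathbb ES_f^2\le2\Delta\mu_f^2\le4\Delta\mu_f/d$, so $\bar n(s)\le4m\Delta/(ds^2)$. If $\Delta>\Delta_0$, use the second bound together with $\varphi(s)^2\le4m/(Ms^2)\le8m\Delta_0/(ds^2)$. ∎

### C. Approximation result

*Proof of Theorem 1.* Let $K_j(s)$ be the largest number of flows with size above $s$ on a chain within class $j$. A chain visits the classes in order, so the completion time is at most
$$\sum_{j=1}^{J+1}\int_0^\infty K_j(s)\,ds.$$
By Lemma 2(a), the range $s>2$ contributes at most $2$ in expectation.

A port has at most $r(s)=\min\{m,\ell/s\}\mathbf 1[s<\ell]$ flows larger than $s$, and $\int_0^\infty\mathbb Er(s)\,ds\le1+M$. Let $\bar n_j(s)$ be the function of Lemma 2 for class $j$. Conditioning on the sizes, and applying Lemma 1(a) and Jensen's inequality, gives
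$$\mathbb EK_j(s)=O\Big(\mathbb Er(s)+\sqrt{\bar n_j(s)}\Big). \tag{4}$$

*Classes $j\le J$.* Put $d=2^j\le2d_0$. The class has at most $d$ flows per port, each with mean at most $2/d$. Let $s_0=m^{1/4}/d$.

Lemma 1(b), applied to the whole class with $\lambda=2$, gives $\mathbb EK_j(s)=O(d+M)$. So the range $s\le\min\{s_0,2\}$ contributes $O(m^{1/4})$.

If $s_0<s\le2$, then $d>m^{1/4}/2$ and $m^{1/4}r(s)\le d\ell$. Lemma 1(b) with $\lambda=m^{1/4}$ now gives $\mathbb EK_j(s)=O(d/M)$. Together with (4) and $J=O(M)$, this shows that the classes $j\le J$ contribute $O(m^{1/4}M+I)$, where
$$I=\sum_{j\le J}\int_0^2\min\Big\{\frac{2^j}M,\sqrt{\bar n_j(s)}\Big\}\,ds.$$

To bound $I$, we first show that for all $D,\theta>0$,
$$\Phi(D,\theta):=\sum_{d=2,4,8,\dots}\int_0^\theta\min\Big\{\frac dM,\frac{\sqrt{mD/d}}s\Big\}\,ds=O\Big(\Big(\frac{mD\theta}M\Big)^{1/3}\Big). \tag{5}$$
Write $d=x\,(mDM^2/\theta^2)^{1/3}$ and $s=\theta u$. The term for $d$ equals $(mD\theta/M)^{1/3}$ times
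$$\int_0^1\min\{x,\,x^{-1/2}/u\}\,du\le\min\{x,\,4x^{-1/8}\},$$
where we used $\min\{a,b\}\le a^{1/4}b^{3/4}$. The values of $x$ form a geometric progression with ratio $2$, so (5) follows.

Take $\theta=16U/M$. Use the third bound of Lemma 2(b) for $s\le\theta$, and the second for $s>\theta$. This gives
$$I=O\Big(\Phi(\bar\Delta,\theta)+\Phi(1,2)+\int_\theta^\infty\sum_{j\le J}\min\{2^j/M,\varphi(s)\}\,ds\Big).$$
The first two terms are $O(\Gamma)$ by (5). In the third, $s\ge1/M$, so $\varphi(s)\le\Delta_0e^{-sM/8}$. Bounding each minimum by the geometric mean shows that the sum is $O(\Delta_0e^{-sM/16})$. Its integral is $O(\sqrt{m/M}\,e^{-U})=O(\Gamma)$, because $e^{-U}\le\delta$.

*Class $J+1$.* By (4) it suffices to bound $\int_0^2\sqrt{\bar n_{J+1}(s)}\,ds$. Apply Lemma 2(b) with $d=d_0$. By the first bound, the range $s\le1/d_0$ contributes at most $2\sqrt{m/d_0}\le2m^{1/4}$. On the remaining range,
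$$\sqrt{\bar n_{J+1}(s)}=O\Big(\frac{m^{1/4}}s+\min\Big\{\frac{\sqrt{m\delta/M}}s,\ \varphi(s)\Big\}\Big).$$
The first term integrates to $O(m^{1/4}M)$. By $\min\{a,b\}\le a^{2/3}b^{1/3}$, the second integrates to at most
$$\Big(\frac{m\delta}M\Big)^{1/3}m^{1/6}\int_0^\infty s^{-5/6}e^{-sM/24}\,ds=O\big(\sqrt{m/M}\,\delta^{1/3}\big)=O(\Gamma).$$
Since $m^{1/4}M=O(\Gamma)$, the theorem follows. ∎

## VI. A Matching Lower Bound

**Theorem 2.** *For every $m\ge3$ and $\Delta\in[1,\infty]$, there is a co-flow with independent, identically distributed, two-point integer sizes of squared coefficient of variation at most $\Delta$, for which every fixed order has expected completion time $\Omega(\Gamma)\,\mathrm{OPT}$.*

By averaging, the bound also holds for randomized orders. We view ports as vertices and flows as edges. Lemma 3 constructs the graph. Lemma 4 shows that long runs of service create many dependencies between flows. Lemma 5 shows that runs with no new delay create few.

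### A. The flow graph

For an edge set $Q$, let $V(Q)$ be the set of ports it touches.

**Lemma 3.** *Let $m$ be large, $6M\le d\le m$, and $q=d/m$. There is a simple bipartite graph $G$ on the $2m$ ports, with maximum degree at most $2d$ and $n\ge md/2$ edges, that has the following property. Let $Q_{k,j}$, for integers $k\ge1$ and $1\le j\le e^{10k}$, be pairwise disjoint, possibly empty, edge sets with $|Q_{k,j}|\ge e^{k+1}q\,|V(Q_{k,j})|^2$. Then*
$$\sum_{k,j}k\,|Q_{k,j}|\le M\,\Big|\bigcup_{k,j}V(Q_{k,j})\Big|+12\sum_{k,j}k\,|V(Q_{k,j})|. \tag{6}$$

In (6), each port pays the factor $M$ only once, however many sets it meets.

*Proof.* Include each of the $m^2$ possible edges independently with probability $q$. By Chernoff bounds, the conditions on the degrees and on $n$ hold with probability $1-o(1)$.

For each family in $G$ as in the statement, with at least one nonempty set, take the exponential of the left side of (6) minus its right side. Let $Y$ be the sum of these terms. If $Y<1$, then (6) holds for all families. So it suffices to show $\mathbb EY<1/2$.

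By disjointness, a given family lies in $G$ with probability $\prod q^{|Q_{k,j}|}$. Fix the port sets $V(Q_{k,j})$. A set of $v>0$ ports spans at most $v^2/4$ possible edges. Hence the sum of $(qe^k)^{|Q_{k,j}|}$ over the admissible choices of $Q_{k,j}$ is at most
$$\sum_{x\ge e^{k+1}qv^2}\Big(\frac{e^{k+1}qv^2}{4x}\Big)^x\le\sum_{x\ge1}4^{-x}<1.$$

It remains to sum over the port sets. Each port chooses a finite set of indices $(k,j)$. It contributes a factor $e^{-12k}$ for each index, and a further factor $1/m$ if its set is nonempty. We have
$$\prod_{k,j}(1+e^{-12k})\le\exp\Big(\sum_{k\ge1}e^{-2k}\Big)<1.2.$$
Therefore $\mathbb EY\le(1+0.2/m)^{2m}-1\le e^{0.4}-1<1/2$. ∎

### B. Reachability under an arbitrary order

**Lemma 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $\preceq$ be a partial order on the edges of the graph $G$ of Lemma 3. Suppose that the edges at each port are partitioned into nonempty totally ordered sets, called segments. If there are $n/t$ segments in all and $t\ge16000M$, then there are at least $\kappa nt^2/q$ pairs $f\preceq g$.*

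*Proof.* Let $nA$ be the number of pairs, including those with $f=g$. Put $Z=64A\le64m^2$.

*Step 1: removing edges with too much influence.* For an edge set $F$ and $f\in F$, let
$$a(f)=|\{g\in F:g\preceq f\}|,\qquad b(f)=|\{g\in F:g\succeq f\}|.$$
Start with all edges in $F$. Updating $a$ and $b$ after each deletion, repeatedly delete an edge $g$ that violates one of
$$\sum_{f\in F,\,f\succeq g}a(f)^{-1/2}\le\sqrt Z,\qquad \sum_{f\in F,\,f\preceq g}b(f)^{-1/2}\le\sqrt Z. \tag{7}$$
Each deletion lowers the potential
$$\sum_{f\in F}\Big(\sum_{i=1}^{a(f)}i^{-1/2}+\sum_{i=1}^{b(f)}i^{-1/2}\Big)$$
by more than $\sqrt Z$. By concavity, the potential starts at no more than $4n\sqrt A=n\sqrt Z/2$. So the process ends with $|F|\ge n/2$, and (7) holds for all $g\in F$. From now on $F$, $a$ and $b$ are fixed.

Let $z$ be the largest of all the values $a(f)$ and $b(f)$. At an edge attaining it, one of the sums in (7) has $z$ terms, each at least $z^{-1/2}$. Hence all these values are at most $Z$.

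*Step 2: scales.* Reversing $\preceq$ if necessary, assume that at least $n/4$ edges of $F$ satisfy $a(f)\le b(f)$. Let $F'$ consist of these edges. Define the *scale* $k=k(f)\ge1$ by
$$Ze^{-8k}<a(f)\le Ze^{8-8k}.$$
For large $m$, all scales are at most $M$. Along a segment, $a$ increases, so the scale does not increase. A *group* is the set of all edges of $F'$ with a given scale in a given segment, if this set is nonempty.

Repeatedly remove from $F'$ any group with fewer than $1000$ edges, and all edges of any segment with fewer than $t/16$ edges in $F'$. This removes at most $(n/t)(1000M+t/16)\le n/8$ edges. Thus, at the end,
$$\Psi:=\sum_{f\in F'}k(f)>0.$$
Below, $\sigma$ ranges over the segments that still meet $F'$, and $k_\sigma$ is the least scale in $\sigma\cap F'$. Every edge lies in two segments, so
$$\sum_\sigma k_\sigma\le\frac{32\Psi}t,\qquad \sum_{\text{groups}}k\le\frac{\Psi}{500}, \tag{8}$$
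where $k$ denotes the scale of the group.

*Step 3: random clusters.* Choose two independent uniformly random rankings of $F$. For $f\in F'$, define three labels:

- $\alpha(f)$ is the first element of $\{g\in F:g\preceq f\}$ in the first ranking.
- $\beta(f)$ is the first element of $\{g\in F:g\succeq f\}$ in the second ranking.
- $j(f)$ is the position of $\alpha(f)$ within $\{g\in F:g\preceq\beta(f)\}$ in the first ranking.

Given the rankings and $\beta(f)$, the labels $\alpha(f)$ and $j(f)$ determine each other. A *cluster* is a maximal nonempty subset $Q\subseteq F'$ with a common triple $(\beta,k,j)$ satisfying $j\le e^{10k}$. Write $k_Q$ for its scale. All its edges have the same label $\alpha$, so (7), applied to this label, gives
$$|Q|\le Ze^{4-4k_Q}. \tag{9}$$

Given the second ranking, $j(f)$ has mean
$$\frac{a(\beta(f))+1}{a(f)+1}\le \frac Z{a(f)}<e^{8k(f)}.$$
By Markov's inequality, $f$ lies in a cluster with probability at least $1-e^{-2}$. Therefore
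$$\mathbb E\sum_Qk_Q|Q|\ge\tfrac34\Psi. \tag{10}$$

Next we count label changes between consecutive edges $f\prec f'$ of $\sigma\cap F'$. The sets defining $\alpha(f)$ and $\alpha(f')$ are nested, so
$$\Pr\big(\alpha(f)\ne\alpha(f')\big)=1-\frac{a(f)}{a(f')}\le\ln\frac{a(f')}{a(f)}.$$
Hence $\alpha$ changes at most $8$ times in expectation within a group. The same argument applies to $\beta$. If $f^*$ is the last edge of $\sigma\cap F'$, the expected number of changes of $\beta$ along all of $\sigma\cap F'$ is at most
$$\ln\frac Z{b(f^*)}\le\ln\frac Z{a(f^*)}\le8k_\sigma.$$

The number of clusters meeting a group is at most one plus the number of changes of $\alpha$ and $\beta$ inside it. Also, $|V(Q)|$ is at most the number of groups that $Q$ meets. A group of scale $k$ in $\sigma$ has $k_\sigma\le k\le M$. Using (8), we obtain
$$\mathbb E\sum_Qk_Q|V(Q)|\le9\sum_{\text{groups}}k+8M\sum_\sigma k_\sigma\le\frac{9\Psi}{500}+\frac{256M\Psi}t, \tag{11}$$
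$$\mathbb E\sum_Qk_Qe^{-k_Q}|V(Q)|\le\sum_\sigma\sum_{k\ge1}ke^{-k}(9+8k)\le\frac{800\Psi}t. \tag{12}$$
In (12) we used that the inner series is less than $25$.

For $g\in F$, let $V_g$ be the set of ports touched by clusters with $\beta=g$. The count of changes of $\beta$ also gives
$$\mathbb E\sum_g|V_g|\le\sum_\sigma(1+8k_\sigma)\le\frac{288\Psi}t. \tag{13}$$

*Step 4: applying Lemma 3.* Let $\eta=1/3200$, and suppose for a contradiction that $e^4qZ\le\eta^2t^2$. Call a cluster *dense* if $|Q|>\eta te^{-k_Q}|V(Q)|$. By (12), the other clusters contribute at most $\Psi/4$ to the left side of (10).

By (9), a dense cluster satisfies
$$\frac{|Q|}{|V(Q)|^2}=\frac{(|Q|/|V(Q)|)^2}{|Q|}\ge\frac{\eta^2t^2e^{2k_Q-4}}Z\ge qe^{k_Q+1}.$$
So for each $g$, inequality (6) applies to the dense clusters with $\beta=g$, indexed by $(k,j)$. Sum over $g$, take expectations, and use (11) and (13). Since $t\ge16000M$,
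$$\mathbb E\sum_Qk_Q|Q|\le\Big(\frac14+\frac{108}{500}+\frac{3360M}t\Big)\Psi\le0.676\,\Psi.$$
This contradicts (10). Hence $A>\eta^2t^2/(64e^4q)$, as required. ∎

### C. Accumulation of delays

**Lemma 5.** *Fix any linear order of the edges of the graph $G$ of Lemma 3. Mark each edge independently with probability $p=q/M^2$. Let $H$ be the largest number of marks on a chain. Then $H+1=\Omega(d/M)$ with probability at least $1/2$.*

*Proof.* Call $f\ne g$ a *predecessor* of $g$ if some chain leads from $f$ to $g$. Let $h(g)$ be the largest number of marks on a chain ending in $g$, not counting a mark on $g$ itself. For a predecessor $f$ of $g$ we have $h(f)\le h(g)$, with strict inequality if $f$ is marked.

Write $f\preceq g$ if $f=g$, or if $f$ is a predecessor of $g$ and $h(f)=h(g)$. This is a partial order. At each port, the edges with a given value of $h$ form a segment. There are at most $2m(H+1)$ segments, so in Lemma 4,
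$$t\ge\frac d{4(H+1)}. \tag{14}$$

Fix $g$. For a predecessor $f$ of $g$, let $E_f$ be the event $h(f)=h(g)$. On $E_f$, the edge $f$ is unmarked. Moreover, each marked predecessor $f'$ of $g$ has $h(f')<h(f)$, so $f$ is not a predecessor of $f'$. Marking $f$ therefore changes neither $h(f)$ nor any such $h(f')$. It makes $f$ the unique marked predecessor of $g$ with the largest value of $h$.

It follows that the events $E_f'$, obtained from $E_f$ by marking $f$, are pairwise disjoint. Since $\Pr(E_f')=\frac p{1-p}\Pr(E_f)$,
$$\mathbb E\,|\{f:f\preceq g\}|\le1+\frac{1-p}p=\frac1p.$$
So with probability at least $1/2$, there are at most $2n/p=2nM^2/q$ pairs $f\preceq g$. Lemma 4 then gives $t\le\max\{16000,\sqrt{2/\kappa}\}\,M$, and (14) completes the proof. ∎

*Proof of Theorem 2.* Let $y=(\delta/U^2)^{1/3}$ and $d=yd_0=M^2\Gamma/U$. For large $m$ we have $U\le M$, and hence $6M\le M\Gamma\le d\le d_0\le m$. Take the graph $G$ of Lemma 3 and mark it as in Lemma 5. Unmarked flows have size $1$. Marked flows have size $1+W$, where
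$$W=\lfloor dU/M\rfloor=\lfloor M\Gamma\rfloor.$$
Each size has mean at least $1$ and variance at most
$$W^2p\le\frac{d^3U^2}{mM^4}=\delta\Delta_0\le\Delta.$$

Let $R$ be the largest number of marks at a port. The number of marks at one port is binomial with mean at most $2dp=2My^2$. For $\theta=2U/3$ we have $y^2e^\theta\le e^{2/3}<2$, so
$$e^{\theta\,\mathbb ER}\le\mathbb Ee^{\theta R}\le2m\exp(2My^2e^\theta)\le e^{6M}.$$
Thus $\mathbb ER\le9M/U$ and $\Lambda\le2d+W\,\mathbb ER\le11d$. By (1), $\mathrm{OPT}\le22d$.

Every fixed order takes time at least $WH$. Since $d/M\ge\Gamma$ tends to infinity with $m$, Lemma 5 gives $\mathbb E[WH]=\Omega(Wd/M)=\Omega(\Gamma d)$. ∎

**Remark 1.** Theorem 1 fails if the flows are run in a fixed sequence of matchings, each starting only after the previous one has ended. Take all $m^2$ flows, each of size $1+\lfloor\sqrt m\rfloor$ with probability $1/m$ and of size $1$ otherwise. Then $\Delta=1$ is admissible, and $\Lambda=O(m)$. A matching of $r$ flows lasts at least $\lfloor\sqrt m\rfloor\, r/(2m)$ in expectation. The total is $\Omega(m^{3/2})$, so the ratio is $\Omega(\sqrt m)$.

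## VII. Results for Many Co-flows and General Release Times

Now let there be $N$ co-flows with weights $w_k\ge0$ and completion times $C_k$. Flow $f$ belongs to co-flow $k(f)$ and cannot start before a known release time $\rho_f$. The objective is $\sum_kw_k\mathbb EC_k$, and $\mathrm{OPT}$ is its infimum over adaptive policies.

**Theorem 3.** *For independent sizes and $\Delta\in[1,\infty]$, a fixed order of cost $O(\min\{\sqrt{m\Delta M},m\})\,\mathrm{OPT}$ can be computed in polynomial time from the means, weights and release times. For every $m\ge3$ and $\Delta\in[1,\infty]$, there is an instance with zero release times on which every fixed order costs $\Omega(\min\{\sqrt{m\Delta/M},m\})\,\mathrm{OPT}$.*

The upper bound uses a standard linear relaxation for stochastic scheduling [13] and geometric batching [14]. Each batch is ordered by the greedy low-jitter decomposition [15], as in [2]. The next lemma sharpens the analysis of that step.

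**Lemma 6.** *A set of released flows with expected load at most $L$ at each port has a polynomial-time computable fixed order of expected makespan $O(L\min\{\sqrt{m\Delta M},m\})$.*

*Proof.* Merge the flows that have the same source and sink. By independence, the merged flows still satisfy the variance bound. Take them in nonincreasing order of mean, and put each in the first matching where it fits. This uses at most $2m-1$ matchings. Order the flows by matching.

A flow in matching $r$ shares a port with at least $r-1$ other flows whose means are at least its own. So its mean is at most $2L/r$. Let $\nu_r$ be the total mean of matching $r$. Using $\max S_f\le\max\mu_f+(\sum(S_f-\mu_f)^2)^{1/2}$, its largest flow has expected size at most
$$2L/r+\sqrt{2\Delta L\nu_r/r}.$$
Sum over $r$, and apply the Cauchy–Schwarz inequality with $\sum_r\nu_r\le mL$. The result is $O(L\sqrt{m\Delta M})$. The makespan is also at most the total size, whose mean is at most $mL$. ∎

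*Proof of Theorem 3.* For the upper bound, introduce a variable $x_{gf}\ge0$ for each ordered pair of distinct flows that share a port. Minimize $\sum_kw_k\tau_k$ subject to $x_{gf}+x_{fg}=1$, $\tau_{k(f)}\ge\rho_f$, and
$$\tau_{k(f)}\ge\mu_f+\sum_{g\ne f\text{ at }v}\mu_gx_{gf}\qquad\text{for each flow $f$ and each port $v$ of $f$}. \tag{15}$$
Under an adaptive policy, the event that $g$ is started before $f$ is independent of $S_g$. Taking $x_{gf}$ to be its probability, and $\tau_k=\mathbb EC_k$, gives a feasible solution. So the optimum of this linear program is at most $\mathrm{OPT}$.

Take an optimal solution. Let $B$ be the set of flows at port $v$ with $\tau_{k(f)}\le\tau$, and let $\mu(B)$ be their total mean. Multiplying (15) by $\mu_f$ and summing over $B$ gives $\tau\mu(B)\ge\mu(B)^2/2$. Hence $\mu(B)\le2\tau$.

For each integer $i$, let batch $i$ consist of the co-flows with $2^{i-1}<\tau_k\le2^i$. Order the batches by increasing $i$, and order batch $i$ by Lemma 6 with $L=2^{i+1}$. All flows in batches up to $i$ are released by time $2^i$. So a co-flow $k$ in batch $i$ satisfies
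$$\mathbb EC_k\le2^i+\sum_{i'\le i}O\big(2^{i'}\min\{\sqrt{m\Delta M},m\}\big)=O\big(\min\{\sqrt{m\Delta M},m\}\big)\,\tau_k.$$

For the lower bound, take the graph of Lemma 3 with $d=64000M$. Make each of its $n$ flows a co-flow of weight $1$. Give each flow size $1+W$ with probability $1/n$ and size $1$ otherwise, where $W=\lfloor\min\{\sqrt{\Delta n},n\}\rfloor$. The means lie in $[1,2]$ and the variances are at most $\Delta$. The greedy policy shows that $\mathrm{OPT}\le8dn$.

Given a fixed order, let $f\preceq g$ mean that $f=g$ or that a chain leads from $f$ to $g$. The edges at each port form one segment, so $t\ge d/4=16000M$. Lemma 4 gives $\Omega(nmd)=\Omega(n^2)$ pairs. If there are $a$ flows $f\preceq g$, then $g$ has expected completion time at least
$$W\big(1-(1-1/n)^a\big)\ge \frac{Wa}{2n}.$$
The total cost is therefore $\Omega(Wn)$. The ratio is $\Omega(W/d)=\Omega(\min\{\sqrt{m\Delta/M},m\})$. ∎

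## VIII. Conclusions

For one co-flow with independent sizes and $\Delta\ge1$, fixing the order of service costs a factor $\Theta(\Gamma)$ in the worst case, with $\Gamma$ given by (2). For constant $\Delta$, the exponent of $m$ is $1/3$ for one co-flow and $1/2$ for many. The bounds for many co-flows still differ by a factor of at most $O(\log m)$, and the nearly deterministic range $\Delta<1$ is not settled here.
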